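# GEHAN VERSUS LOGRANK WEIGHTS IN CASE-COHORT STUDIES: A SHARP SMALL-SUBCOHORT EFFICIENCY BOUND FOR LOG-CONCAVE ERRORS

Claude

*Autonomous unpublished manuscript*

In the accelerated failure time model with full cohort data, the efficiency of the Gehan estimator relative to the logrank estimator can be arbitrarily close to zero. We show that the variance added by case-cohort sampling, which dominates when the subcohort is small, behaves differently. For an unstratified subcohort, outcome-dependent weights and a log-concave error density, the ratio of the added logrank variance to the added Gehan variance is at least $4s/(1+s)^2$, where $s$ is the probability that the error exceeds the largest residual censoring time. The constant is sharp. It holds for every regression parameter, all bounded covariates and covariate-dependent censoring, with $d\times d$ variance matrices compared by the $d$th roots of their determinants. With predictable weights and a log-concave hazard, the constant is one. When the residual censoring time is independent of the covariates and the sampling strata, we also obtain matrix inequalities, including a bound on the total variance.

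**1. Introduction.** A rank estimator for censored linear regression requires a weight function, and the usual candidates are the logrank and Gehan weights. Write $T$ and $C$ for the failure and censoring times after a known monotone transformation, and let $Y=\min(T,C)$ and $\Delta=1(T\le C)$. We work with the model

$$T=\theta_0'Z+e, \tag{1.1}$$

where $Z\in\mathbb R^d$ and the error $e$ is independent of $(Z,C)$.

For a full cohort, the large sample theory is due to Tsiatis [15] and Ying [16]. The logrank weight is optimal for extreme value errors. The Gehan weight gives a monotone estimating function [6], but its dependence on the censoring distribution has long been regarded as a defect [13].

In a case-cohort study [12, 14], $Z$ is measured only on the failures and on a random subcohort. Rank estimation for this design was developed in [11] with predictable weights and in [8, 10] with outcome-dependent weights. Nan, Kalbfleisch and Yu [10] computed efficiencies for a binary covariate, $\theta_0=0$, uniform censoring and three error distributions. They found that the Gehan weight overtakes the logrank weight as the subcohort shrinks, even for extreme value errors, and they left this unexplained. Chiou, Kang and Yan [5] gave fast algorithms for the Gehan estimator and named other weights as a topic for further work. Information bounds for the Cox model under this design are given in [9]. We know of no general inequality between the two rank estimators in case-cohort studies.

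We ask how much the Gehan estimator can lose in a small subcohort when the covariates, the censoring and the regression parameter are all as unfavorable as possible. This is a question of the kind that Hodges and Lehmann [7] answered for the Wilcoxon and $t$ tests.

The answer is that it can lose very little, unless failure is common. With log-concave errors, an unstratified subcohort and outcome-dependent weights, its limiting relative efficiency is at least $4s/(1+s)^2$, where $1-s$ is the risk of failure over the longest residual follow-up. For a risk of 20%, the bound is $80/81$. There is no upper bound. The proof writes the sampling variance as the second moment of the *integrated* weight under a matrix-valued measure. It then uses a determinantal Chebyshev inequality, known in matrix analysis [3], and the Kantorovich inequality, which gives the same constant in least squares theory [1].

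Section 2 sets out the estimators and their variances. Section 3 states the bounds, first for arbitrary censoring and then for a class that contains the setting of [10]. Section 4 gives numerical values and Section 5 discusses the scope of the results. All proofs are in Section 6.

**2. Variance of the weighted rank estimator.** Let $J$ be a stratum variable with finitely many values, observed for everyone, with $e$ independent of $(Z,C,J)$. Given the cohort, subjects enter the subcohort independently with probabilities $\pi=\pi(J)\in(0,1)$, and $\xi$ indicates membership. Put $\kappa=(1-\pi)/\pi$. Let $\kappa_-$ and $\kappa_+$ be its smallest and largest values, and let $\gamma=\kappa_-/\kappa_+$. The two types of subject specific weights are

$$W=\xi/\pi\quad\text{(predictable)},\qquad W=\Delta+(1-\Delta)\xi/\pi\quad\text{(nonpredictable)}.$$

Thus $W-1=U(\xi/\pi-1)$, where $U=1$ in the first case and $U=1-\Delta$ in the second. The estimator $\hat\theta_n$ is an approximate root of

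$$\frac1n\sum_{i=1}^n\Delta_i\,\hat\rho_n(Y_i-\theta'Z_i,\theta)\{Z_i-\hat\eta_n(Y_i-\theta'Z_i,\theta)\}.$$

Here $\hat\eta_n(t,\theta)$ is the $W$-weighted mean of $Z$ among subjects with $Y-\theta'Z\ge t$. The logrank weight is $\hat\rho_n=1$, and the Gehan weight is the $W$-weighted proportion of such subjects.

Let $f$, $S$, $\lambda$ and $\Lambda$ be the density, survival function, hazard and cumulative hazard of $e$. A dot denotes a derivative. The following conditions hold throughout.

CONDITION (A). The covariate $Z$ is bounded. The density $f$ is positive and absolutely continuous, with finite Fisher information.

CONDITION (B). The essential supremum $\tau$ of $C-\theta_0'Z$ is finite.

Set $s=S(\tau)$ and $L=\Lambda(\tau)=-\log s$. We measure residual time on the scale $x=\Lambda(t)\in(0,L]$, and put

$$H=\Lambda(C-\theta_0'Z),\qquad X=\Lambda(Y-\theta_0'Z)=\min\{\Lambda(e),H\}.$$

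The variable $\Lambda(e)$ is standard exponential. With $v^{\otimes2}=vv'$, define

$$y(x)=\Pr(X\ge x),\qquad \eta(x)=E(Z\mid X\ge x),\qquad w(x)=E[\{Z-\eta(x)\}^{\otimes2}1(X\ge x)],$$

and let $q(x)$ be $\dot\lambda/\lambda$ evaluated at $\Lambda^{-1}(x)$. Condition (A) makes $q$ integrable on $(0,L]$.

A *weight function* is a bounded measurable $\rho\ge0$ on $(0,L]$, and $R(x)=\int_0^x\rho(u)\,du$ is its integral. The logrank weight is $\rho=1$ and the Gehan weight is $\rho=y$. Let

$$a_\rho=\int_0^X\rho(x)\{Z-\eta(x)\}\,dx,\qquad A(\rho)=\int_0^L\rho qw\,dx .$$

The matrix $A(\rho)$ is the slope of the limiting estimating function [15, 16]. We assume that it is nonsingular for every weight considered. Under the regularity conditions of [10], Theorem 3.3 of that paper and the remarks around it give

$$n^{1/2}(\hat\theta_n-\theta_0)=-A(\rho)^{-1}n^{-1/2}\sum_{i=1}^n\big[\Delta_i\rho(X_i)\{Z_i-\eta(X_i)\}-W_ia_{\rho,i}\big]+o_p(1).$$

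Given the cohort, $W-1$ has mean zero and variance $\kappa U$. The asymptotic variance is therefore $V(\rho)=V_0(\rho)+\Gamma(\rho)$, where

$$V_0(\rho)=A(\rho)^{-1}\Big(\int_0^L\rho^2w\,dx\Big)A(\rho)^{-1},\qquad \Gamma(\rho)=A(\rho)^{-1}B(\rho)A(\rho)^{-1} \tag{2.1}$$

and

$$B(\rho)=E\big(\kappa U a_\rho^{\otimes2}\big). \tag{2.2}$$

The matrix $V_0$ is the full cohort variance. We call $\Gamma$ the *phase-two variance*.

*Estimated weights* replace $\pi$ by the observed sampling fraction among the subjects of the same stratum who have $U=1$. Then (2.2) becomes

$$B(\rho)=E\big[\kappa U\{a_\rho-E(a_\rho\mid U,J)\}^{\otimes2}\big]. \tag{2.3}$$

For nonpredictable weights this is Theorem 3.4 of [10]. For predictable weights it is the usual within-stratum formula; compare [2, 4].

Our theorems concern the matrices defined by (2.1)–(2.3). The regularity conditions of [10] are needed only to read them as asymptotic variances. With one stratum, $\Gamma$ is proportional to $\kappa$, so the ratio of the phase-two variances is the limit of the asymptotic relative efficiency as $\pi\to0$.

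**3. Efficiency bounds.** We use two shape conditions: log-concavity of $f$, and the stronger condition of log-concavity of $\lambda$. The normal, logistic and extreme value distributions satisfy both. For the extreme value distribution, $\lambda(t)=e^t$ and $q=1$. Define

$$k(\omega)=\frac{4\omega}{(1+\omega)^2},\qquad 0<\omega\le1 .$$

3.1. *Arbitrary censoring.* In this subsection there is no restriction on $\theta_0$ or on the dependence among $Z$, $C$ and $J$.

THEOREM 3.1. *Let $\rho_1=h\rho_2$ be weight functions, with $h$ bounded, nonnegative and nonincreasing. Suppose that true weights are used, or that estimated weights are used and there is one stratum.*

(i) *For nonpredictable weights and log-concave $f$,*
$$\{\det\Gamma(\rho_2)/\det\Gamma(\rho_1)\}^{1/d}\ge k(\gamma s).$$

(ii) *For predictable weights and log-concave $\lambda$, the same ratio is at least $k(\gamma)$.*

The main case is $\rho_1=y$ and $\rho_2=1$. The theorem also compares the Gehan weight with the Peto–Prentice weight $e^{-x}$ and the Tarone–Ware weight $y^{1/2}$. It continues to apply when both weights are truncated at a common time.

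The next result shows that the constants are exact, that there is no reverse bound, and that determinants cannot be replaced by variances of single contrasts.

THEOREM 3.2. *Let $\theta_0=0$, let the errors be extreme value, and use true weights.*

(i) *Let $d=1$, and fix $s\in(0,1)$ and $\gamma\in(0,1]$. Over all laws of $(Z,C,J)$ and designs with these values, the infimum of $\Gamma(1)/\Gamma(y)$ is $k(\gamma s)$ for nonpredictable weights and $k(\gamma)$ for predictable weights.*

(ii) *For $d=1$, one stratum, any fixed $s$ and either type of weights, there is a sequence of laws along which $\Gamma(1)/\Gamma(y)\to\infty$ while $V_0(1)/V_0(y)\to0$.*

(iii) *For $d=2$, one stratum and either type of weights, there are a vector $c$ and a sequence of laws along which $s\to1$ and $c'\Gamma(1)c/c'\Gamma(y)c\to0$.*

*These statements remain true if $C$ is required to have a bounded conditional density given $(Z,J)$.*

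For predictable weights we can follow the relative efficiency over the whole range of sampling fractions. The value $\pi=1$ refers to the full cohort.

THEOREM 3.3. *Use predictable weights, true or estimated, with one stratum. Let $\mathrm{ARE}(\pi)=\{\det V(1)/\det V(y)\}^{1/d}$.*

(i) *Without any shape condition on the errors, $\mathrm{ARE}(\pi)$ is strictly decreasing on $(0,1]$.*

(ii) *If $\lambda$ is log-concave, then $\mathrm{ARE}(0+)>1$. Hence there is a $\pi^*\in(0,1]$ such that $\mathrm{ARE}(\pi)>1$ for $\pi<\pi^*$ and $\mathrm{ARE}(\pi)<1$ for $\pi>\pi^*$.*

3.2. *Homogeneous censoring.* Stronger conclusions hold under the following condition.

CONDITION (C). The residual censoring time $C-\theta_0'Z$ is independent of $(Z,J)$.

It holds, for example, at $\theta_0=0$ with censoring independent of $(Z,J)$. Inequalities between matrices refer to the positive semidefinite order.

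THEOREM 3.4. *Assume Condition* (C), *and let $\rho$ be a nonincreasing weight function. For any number of strata, and for true or estimated weights, $\Gamma(\rho)\le\Gamma(1)$ in each of the following cases:*

(i) *the weights are predictable and $\lambda$ is log-concave;*

(ii) *the weights are nonpredictable, $\lambda$ is log-concave and $L\le5/2$;*

(iii) *the weights are nonpredictable, $f$ is log-concave and $L\le1/2$.*

*The constant $1/2$ in* (iii) *cannot be increased, even for $\rho=y$.*

The last theorem bounds the total variance at a fixed sampling fraction.

THEOREM 3.5. *Assume Condition* (C), *let $\lambda$ be log-concave, and use true weights. Let $p=\Pr(\Delta=1)$. Put $r=\kappa_-p$ for predictable weights and $r=(1-L)\kappa_-p$ for nonpredictable weights. If $r\ge1$, then*

$$V(y)\le\Big\{1+\frac{2\log2-4/3}{r(1+r)}\Big\}V(1). \tag{3.1}$$

*The order $r^{-2}$ of the excess cannot be improved as $r\to\infty$.*

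REMARK. With one stratum, $\kappa p$ is the expected number of cases outside the subcohort divided by the expected subcohort size. At $r=1$, (3.1) gives a relative efficiency of at least $0.974$ for every contrast. In a full cohort, the infimum under the same distributional assumptions is zero, because the example for Theorem 3.2(ii) satisfies Condition (C).

**4. Numerical results.**

4.1. *Values of the bounds.* Table 1 evaluates the bound of Theorem 3.1(i). The efficiencies guaranteed by Theorem 3.5 at $r=1$, $2$ and $4$ are $0.974$, $0.991$ and $0.997$.

TABLE 1. *Worst-case limiting efficiency of Gehan relative to logrank, rounded down (log-concave errors, one stratum, nonpredictable weights)*

| Risk $1-s$ | 0.05 | 0.10 | 0.20 | 0.50 | 0.80 |
|---|---|---|---|---|---|
| $k(s)$ | 0.999 | 0.997 | 0.987 | 0.888 | 0.555 |

4.2. *Two examples.* Table 1 of [10] reports asymptotic variances for logistic errors and a 15% subcohort. Subtracting the full cohort entries gives the phase-two parts. With true predictable weights they are $0.055$ for logrank and $0.027$ for Gehan, and with true nonpredictable weights they are $0.041$ and $0.019$. By Theorem 3.4, this ordering holds for all three error distributions used there and for all sampling probabilities. In the nonpredictable case it suffices that $1-s\le0.91$.

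For a rare disease with staggered entry, take extreme value errors, Condition (C), one stratum and $H$ uniform on $(0,L)$. Let $L\to0$ with $\kappa p=r$ fixed. Then $\int y^j\,dx\sim L/(j+1)$ and $E(UX^2)\sim L^2/3$, and for the Gehan weight $E\{UR(X)^2\}\sim2L^2/15$. The relative efficiency of the Gehan estimator tends to

$$\frac89\cdot\frac{1+4r/3}{1+16r/15}.$$

This increases from $8/9$ to $10/9$ and crosses one at $r=15/16$. Although hazards are proportional here, the Gehan estimator is the better one with one subcohort member per case.

**5. Discussion.** A subcohort member is reused in every risk set to which it belongs, so its sampling error accumulates over time. Lemma 6.1 makes this exact. For $d=1$, extreme value errors, predictable weights and one stratum,

$$\Gamma(\rho)=\kappa\int R^2\,dM\Big/\Big(\int R\,dM\Big)^2$$

for a measure $M$ that does not depend on $\rho$. The full cohort variance is smallest when $\rho$ is constant, whereas the phase-two variance is small when $R$ is nearly constant. A decreasing weight flattens $R$.

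Several limitations remain. The limit $\pi\to0$ is taken after $n\to\infty$, and we do not claim that the Gehan weight is optimal. Estimated weights with several strata are treated only under Condition (C). The constants of Theorem 3.1 are shown to be sharp for $d=1$, and we have not determined the best constant in part (i) for each fixed $d\ge2$. The constants $5/2$ and $2\log2-4/3$ are not claimed to be the best possible.

**6. Proofs.** A *matrix measure* is a finite measure on $(0,L]$ whose values are positive semidefinite $d\times d$ matrices.

6.1. *Proof of Theorem* 3.1. We need three lemmas. The first concerns covariances of the kind that appear in the variance formula of [14].

LEMMA 6.1. *Let $K$ be a random variable in $(0,L]$, jointly distributed with $Z$. Put*

$$Z_x=\{Z-E(Z\mid K\ge x)\}1(K\ge x),\qquad w_K(x)=EZ_x^{\otimes2},\qquad b_\rho=\int_0^L\rho(x)Z_x\,dx .$$

*Then $w_K(x)=M[x,L]$ for a matrix measure $M$. For all weight functions,*

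$$Eb_\rho=0,\qquad\int_0^L\rho w_K\,dx=\int R\,dM,\qquad E(b_{\rho_1}b_{\rho_2}')=\int R_1R_2\,dM. \tag{6.1}$$

PROOF. Let $u\le x$. The vector $Z_u-Z_x$ is constant on $\{K\ge x\}$, while $Z_x$ has mean zero and vanishes off this event. Hence $E(Z_uZ_x')=w_K(x)$, and so

$$w_K(u)-w_K(x)=E(Z_u-Z_x)^{\otimes2}\ge0 .$$

Since $Z$ is bounded, $w_K$ is bounded and left continuous. This gives $M$. Now $E(Z_uZ_x')=M[u\vee x,L]$ for all $u$ and $x$, and (6.1) follows from Fubini's theorem. ∎

The second lemma is a measure version of the determinantal inequality for compressions of monotone pairs of matrices; see Bourin [3]. We include a proof.

LEMMA 6.2. *Let $M$ be a matrix measure. Let $g,h\ge0$ be monotone functions such that $g$, $h$ and $gh$ are integrable. If they are monotone in the same direction, then*

$$\det\int gh\,dM\cdot\det\int dM\ \ge\ \det\int g\,dM\cdot\det\int h\,dM .$$

*If they are monotone in opposite directions, the inequality is reversed.*

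PROOF. If $\int dM$ is singular, all four determinants vanish. Otherwise, for $\alpha,\beta\in[0,1)$, put

$$g_\alpha=1-\alpha+\alpha g,\qquad h_\beta=1-\beta+\beta h,\qquad D=\int g_\alpha h_\beta\,dM>0 .$$

Let $u=(g-1)/g_\alpha$ and $v=(h-1)/h_\beta$. These are increasing functions of $g$ and $h$, respectively. The matrix measure $d\tilde M=g_\alpha h_\beta D^{-1/2}\,dM\,D^{-1/2}$ has total mass $I$, and

$$\begin{aligned}\frac{\partial^2\log\det D}{\partial\alpha\,\partial\beta}&=\operatorname{tr}\int uv\,d\tilde M-\operatorname{tr}\Big(\int u\,d\tilde M\int v\,d\tilde M\Big)\\&=\frac12\iint\{u(x)-u(z)\}\{v(x)-v(z)\}\operatorname{tr}\{d\tilde M(x)\,d\tilde M(z)\}.\end{aligned}$$

A product of two positive semidefinite matrices has nonnegative trace. The mixed derivative is thus nonnegative in the first case and nonpositive in the second. Integrate it over $[0,\alpha]\times[0,\beta]$, exponentiate, clear denominators, and let $\alpha,\beta\to1$. ∎

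The third lemma is the Kantorovich–Wielandt inequality.

LEMMA 6.3. *Let $Q$ be a quadratic form on a linear space of square integrable random variables. Suppose that $\omega c\,Eg^2\le Q(g)\le c\,Eg^2$ for all $g$, where $c>0$ and $0<\omega\le1$. If $E(g_1g_2)=0$, then $Q(g_1+g_2)\ge k(\omega)Q(g_1)$.*

PROOF. We may assume that $g_1$ and $g_2$ are nonzero. Let $(Q_{ij})$ be the matrix of $Q$ in the orthonormal basis obtained by normalizing them. Its eigenvalues $\mu_1,\mu_2$ lie in $[\omega c,c]$. Minimizing over the coefficient of $g_2$ gives

$$Q(g_1+g_2)\ge Q(g_1)\frac{Q_{11}Q_{22}-Q_{12}^2}{Q_{11}Q_{22}}\ge Q(g_1)\frac{4\mu_1\mu_2}{(\mu_1+\mu_2)^2}\ge k(\omega)Q(g_1).\qquad∎$$

We now bring the two parts of the theorem to a common form.

For part (i), take $K=H$ in Lemma 6.1. Since $\Lambda(e)$ is standard exponential and independent of $(Z,H)$, we have $\eta(x)=E(Z\mid H\ge x)$ and $w(x)=e^{-x}w_H(x)$. Also, $X=H$ when $U=1$. With $\varphi(x)=q(x)e^{-x}$, it follows that

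$$A(\rho)=\int_0^L\rho\varphi w_K\,dx,\qquad Ua_\rho=Ub_\rho . \tag{6.2}$$

Let $\psi$ be a nonincreasing version of $\dot f/f$. At $x=\Lambda(t)$,

$$\varphi(x)=S(t)\psi(t)+f(t)=\int_t^\infty\{\psi(t)-\psi(u)\}f(u)\,du .$$

Thus $\varphi$ is nonnegative and nonincreasing.

For part (ii), take $K=X$ and $\varphi=q$, so that (6.2) again holds. Here $q$ is nonincreasing by assumption. It is also nonnegative, since otherwise $\lambda$ would decay exponentially and $\Lambda(\infty)$ would be finite.

For a bounded function $g$ of $(Z,K)$ with mean zero, define $Q(g)$ by substituting $g$ for $a_\rho$ in (2.2) or (2.3). Then $v'B(\rho)v=Q(v'b_\rho)$ for every vector $v$. We claim that

$$\omega\kappa_+Eg^2\le Q(g)\le\kappa_+Eg^2, \tag{6.3}$$

where $\omega=\gamma s$ in part (i) and $\omega=\gamma$ in part (ii). For true weights this holds because $E(1-\Delta\mid Z,H)=e^{-H}\in[s,1]$ in part (i), and $U=1$ in part (ii). For estimated weights with one stratum, use in addition that $Q(g)=\kappa\min_cE\{U(g-c)^2\}$ and $\min_cE(g-c)^2=Eg^2$.

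Write $\langle g\rangle=\det\int g\,dM$, and abbreviate $A(\rho_j)$, $B(\rho_j)$ and $b_{\rho_j}$ to $A_j$, $B_j$ and $b_j$. By (6.2) and nonsingularity, $A_j$ is positive definite. Hence so are $\int\rho_jw_K\,dx=\int R_j\,dM$ and $\int R_j^2\,dM$, and so is $B_j$ by (6.3).

Apply Lemma 6.2 to the measure $\rho_2w_K\,dx$ and the nonincreasing functions $h$ and $\varphi$. This gives

$$\det A_1\,\langle R_2\rangle\ge\det A_2\,\langle R_1\rangle . \tag{6.4}$$

Where $R_2(x)>0$, the ratio $R_1(x)/R_2(x)$ is the $\rho_2$-weighted average of $h$ over $(0,x]$. It is therefore nonincreasing, and it is positive at $L$. So $R_1$ and $R_2$ vanish together, and $R_2/R_1$, set to zero where they vanish, is bounded and nondecreasing. Apply Lemma 6.2 to the measure $R_1\,dM$ and the functions $R_1$ and $R_2/R_1$. This gives

$$\langle R_1R_2\rangle\langle R_1\rangle\ge\langle R_1^2\rangle\langle R_2\rangle . \tag{6.5}$$

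Let $N=(\int R_1R_2\,dM)(\int R_1^2\,dM)^{-1}$. By (6.4) and (6.5),

$$\det N\ge\det A_2/\det A_1>0 . \tag{6.6}$$

By (6.1), $b_2-Nb_1$ is uncorrelated with $b_1$. Lemma 6.3, with $g_1=v'Nb_1$ and $g_2=v'(b_2-Nb_1)$ for arbitrary $v$, yields $B_2\ge k(\omega)NB_1N'$. Consequently,

$$\det\Gamma(\rho_2)=\frac{\det B_2}{(\det A_2)^2}\ge k(\omega)^d\frac{(\det N)^2\det B_1}{(\det A_2)^2}\ge k(\omega)^d\det\Gamma(\rho_1). \tag{6.7}$$

This proves both parts. ∎

6.2. *Proof of Theorem* 3.2. Since $\theta_0=0$, a law for $H$ specifies a law for $C$. Since $q=1$, we have $A(\rho)=E(a_\rho Z')$.

(i) Let $\omega$ be as in (6.3), and let $\varepsilon,\delta>0$ be small, with $\delta/\omega<L$. Divide the population into three groups as follows, where the sign in the first group is chosen by a fair coin.

| Group | Probability | $Z$ | $H$ | $\kappa$ |
|---|---|---|---|---|
| 1 | $1-\varepsilon-\varepsilon^2$ | $\pm1$ | $\delta$ | $\kappa_+$ |
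| 2 | $\varepsilon$ | $0$ | $\delta/\omega$ | $\kappa_+$ |
| 3 | $\varepsilon^2$ | $1/\varepsilon$ | $L$ | $\gamma\kappa_+$ |

Let $I_j$ indicate group $j$. On $(0,\delta]$ we have $\eta=\varepsilon$ and $y=e^{-x}$. On $(\delta,\delta/\omega]$ we have $\eta=1/(1+\varepsilon)$ and $y=(\varepsilon+\varepsilon^2)e^{-x}$. After $\delta/\omega$, everyone at risk has $Z=\eta$. As $\delta\to0$, therefore, $a_\rho/\delta$ converges boundedly and almost surely to

$$g=Z-\varepsilon+\beta(\omega^{-1}-1)\Big(Z-\frac1{1+\varepsilon}\Big)(I_2+I_3),$$

where $\beta=1$ for logrank and $\beta=\varepsilon+\varepsilon^2$ for Gehan. The conditional mean of $\kappa U$ tends to $\kappa_+$ in groups 1 and 2, and equals $\omega\kappa_+$ in group 3. Thus

$$\Gamma(\rho)\to\kappa_+\frac{E\{g^2(I_1+I_2+\omega I_3)\}}{\{E(Zg)\}^2}.$$

Now let $\varepsilon\to0$. Then $g-Z(I_1+cI_3)\to0$ in $L_2$, with $c=1/\omega$ for logrank and $c=1$ for Gehan. Also $E(Z^2I_1)\to1$ and $E(Z^2I_3)=1$. The last display therefore tends to $\kappa_+(1+\omega c^2)/(1+c)^2$. This is $\kappa_+\omega/(1+\omega)$ for logrank and $\kappa_+(1+\omega)/4$ for Gehan. Their ratio is $k(\omega)$, and Theorem 3.1 gives the matching lower bound.

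(ii) Let $Z$ be a fair sign independent of $H$. Let $H=\varepsilon^{3/2}$ with probability $1-\varepsilon$, and $H=L$ otherwise. Then

$$V_0(\rho)=\frac{\int\rho^2y\,dx}{(\int\rho y\,dx)^2},\qquad\Gamma(\rho)=\frac{\kappa E\{UR(X)^2\}}{(\int\rho y\,dx)^2}.$$

As $\varepsilon\to0$, $\int y\,dx$ has exact order $\varepsilon$, while $\int y^2\,dx$ and $\int y^3\,dx$ have exact order $\varepsilon^{3/2}$. Hence $V_0(1)/V_0(y)=O(\varepsilon^{1/2})$.

Since $E(UX^2)\ge\varepsilon sL^2$, we have $\Gamma(1)\to\infty$. For the Gehan weight, $R(X)\le\varepsilon^{3/2}$ when $H<L$, and $R(X)\le2\varepsilon$ always. Hence $E\{UR(X)^2\}\le5\varepsilon^3$ and $\Gamma(y)=O(1)$.

(iii) Take three equally likely groups, with $H/\delta=1$, $4$ and $3/\varepsilon^2$. In these groups let $Z=\pm(1,0)'$, $\pm(0,1)'$ and $\pm\varepsilon(1,1)'$, respectively, with fair signs. Then $\eta=0$ and $a_\rho=R(X)Z$.

Let $\delta\to0$, so that $s\to1$. For the Gehan weight, the three values of $R(H)/\delta$ tend to $1$, $3$ and $\varepsilon^{-2}+5/3$. Write $\mathbf 1=(1,1)'$, and let $\bar A$ and $\bar B$ be the limits of $3A/\delta$ and $3B/(\kappa\delta^2)$. Then

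$$\bar A(1)=\operatorname{diag}(1,4)+3\,\mathbf{11}',\qquad\bar B(1)=\operatorname{diag}(1,16)+9\varepsilon^{-2}\mathbf{11}',$$

$$\bar A(y)=\operatorname{diag}(1,3)+(1+5\varepsilon^2/3)\mathbf{11}',\qquad\bar B(y)\ge\varepsilon^{-2}\mathbf{11}'.$$

For $c=(1,-4)'$ we have $\bar A(1)^{-1}c=(1,-1)'$, so the limit of $c'\Gamma(1)c$ does not depend on $\varepsilon$. On the other hand, $\mathbf 1'\bar A(y)^{-1}c\to-1/7$ as $\varepsilon\to0$, so the limit of $c'\Gamma(y)c$ tends to infinity.

Finally, in any of these examples, subtract from $C$ an independent variable uniform on $(0,\sigma)$. This gives a bounded conditional density and leaves $s$ unchanged. As $\sigma\to0$, the pair $(X,\Delta)$ converges almost surely, and $y$, $\eta$ and $w$ converge boundedly at all but finitely many points. The matrices in (2.1) and (2.2) then converge by dominated convergence. ∎

6.3. *Proof of Theorem* 3.3. Use Lemma 6.1 with $K=X$. Since $Ea_\rho=0$, (2.2) and (2.3) agree. Let $R(x)=\int_0^xy\,du$ and $D(x)=\int_0^xy^2\,du$, and put

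$$G_\kappa=D+\kappa R^2,\qquad\ell_\kappa=x+\kappa x^2 .$$

By (6.1), $\mathrm{ARE}^d$ is a positive constant times $\langle\ell_\kappa\rangle/\langle G_\kappa\rangle$.

(i) Fix $\tilde\kappa>\kappa\ge0$. The function $g=\ell_{\tilde\kappa}/\ell_\kappa=(1+\tilde\kappa x)/(1+\kappa x)$ is strictly increasing. Since $y$ is strictly decreasing, the Cauchy–Schwarz inequality gives $R^2<xD$. Therefore

$$G_{\tilde\kappa}/G_\kappa=g(R^2/D)<g(x),\qquad0<x\le L. \tag{6.8}$$

The functions $P_1=D/x$ and $P_2=(R/x)^2$ are nonincreasing, and $P_1\ge P_2$. Hence $h=G_\kappa/\ell_\kappa=(P_1+\kappa xP_2)/(1+\kappa x)$ satisfies, almost everywhere,

$$\dot h=\frac{\dot P_1+\kappa x\dot P_2}{1+\kappa x}-\frac{\kappa(P_1-P_2)}{(1+\kappa x)^2}\le0 .$$

Use (6.8), and then Lemma 6.2 for the measure $\ell_\kappa\,dM$ and the oppositely monotone functions $g$ and $h$. We obtain

$$\langle G_{\tilde\kappa}\rangle\langle\ell_\kappa\rangle<\langle gh\ell_\kappa\rangle\langle\ell_\kappa\rangle\le\langle\ell_{\tilde\kappa}\rangle\langle G_\kappa\rangle .$$

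So the relative efficiency is strictly increasing in $\kappa$.

(ii) It suffices to show that the first inequality in (6.7) is strict for $\rho_1=y$ and $\rho_2=1$. In the present case $\omega=1$ and, by (6.1),

$$B_2-NB_1N'=\kappa E(b_2-Nb_1)^{\otimes2}=\kappa\int(xI-RN)\,dM\,(xI-RN)'.$$

Since $w=e^{-x}w_H$ and $w_H$ is nonincreasing, $dM\ge w\,dx$. Since $w$ is nonincreasing and $\int w\,dx$ is positive definite, $w$ is positive definite on some interval $(0,x_1)$. If the last display vanished, we would have $xI=R(x)N$ on that interval, which contradicts the strict concavity of $R$.

Thus $B_2$ exceeds the positive definite matrix $NB_1N'$ by a nonzero positive semidefinite matrix. Its determinant is therefore strictly larger. ∎

6.4. *Proof of Theorem* 3.4. Under Condition (C), $(X,U)$ is independent of $(Z,J)$. Let $\mu=EZ$ and $\nu(g)=E\{Ug(X)\}$. Then

$$a_\rho=R(X)(Z-\mu),\qquad A(\rho)=\alpha(\rho)\operatorname{Var}(Z),\qquad\alpha(\rho)=\int_0^L\rho qy\,dx .$$

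For true weights, $B(\rho)=\nu(R^2)E\{\kappa(Z-\mu)^{\otimes2}\}$. For estimated weights,

$$B(\rho)=\nu(R^2)\Big[E\{\kappa\operatorname{Var}(Z\mid J)\}+\Big\{1-\frac{\nu(R)^2}{\nu(1)\nu(R^2)}\Big\}E\big[\kappa\{E(Z\mid J)-\mu\}^{\otimes2}\big]\Big]. \tag{6.9}$$

We begin with a crossing argument. Suppose that $\tilde R=R/m$ has the same integral as $x$ under some nonzero finite measure on $(0,L]$. The function $\tilde R$ is concave and nondecreasing, with $\tilde R(0)=0$. So there is an $x_0\in[0,L]$ such that $\tilde R(x_0)=x_0$, $\tilde R\ge x$ on $[0,x_0]$ and $\tilde R\le x$ on $[x_0,L]$. The quantities $x-\tilde R$, $\tilde R-x_0$ and $x-x_0$ never have opposite signs, and hence

$$x^2-\tilde R^2\ge(x-\tilde R)(x+x_0)\ge2x_0(x-\tilde R). \tag{6.10}$$

Taking the measure to be $\nu$ and integrating (6.10) shows that $\nu(R)^2/\nu(R^2)\ge\nu(x)^2/\nu(x^2)$. The bracket in (6.9) is therefore no larger for $\rho$ than for the logrank weight. For both true and estimated weights, it now suffices to find $m>0$ with

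$$\alpha(\rho)\ge m\,\alpha(1),\qquad\nu(R^2)\le m^2\nu(x^2). \tag{6.11}$$

*Case* (i). Take $m=\int\rho y\,dx/\int y\,dx=ER(X)/EX$. The first part of (6.11) is Chebyshev's inequality for the nonincreasing functions $\rho$ and $q$. The second follows by integrating (6.10) against the law of $X$.

*Case* (ii). Take the same $m$, so that the first part of (6.11) holds. Almost everywhere, $\rho$ is a mixture of the indicators $1(x\le a)$ with $0<a\le L$. Since $m$ is linear in $\rho$, Minkowski's inequality reduces the second part to these indicators.

For such an indicator, put $\ell=1/m=E(1-e^{-H})/E(1-e^{-(H\wedge a)})\ge1$. We must show that $E[e^{-H}\{H^2-\ell^2(H\wedge a)^2\}]\ge0$. It is enough to find a constant $\beta$ such that

$$x^2-\ell^2(x\wedge a)^2\ge\beta\{e^x-1-\ell e^x(1-e^{-(x\wedge a)})\},\qquad0<x\le5/2, \tag{6.12}$$

because the right side at $x=H$, multiplied by $e^{-H}$, has mean zero. For $x\le a$, (6.12) follows from

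$$\beta(e^x-1)\ge(\ell+1)x^2. \tag{6.13}$$

Suppose first that $a\le3/2$, and take $\beta=2\ell a^2/(e^a-1)$. The function $x^2/(e^x-1)$ increases on $(0,3/2]$, because $2(1-e^{-x})\ge x$ there. This gives (6.13).

For $x>a$, write $u(x)=(e^x-1)/x$, $b=\ell a$ and $t=x-a$. Then (6.12) reads

$$x^2-2bx\,u(x)/u(a)+b^2(2e^t-1)\ge0,$$

which holds if $u(x)^2/u(a)^2\le2e^t-1$. The derivative of $\log\{e^{-x}u(x)^2\}$ is $\coth(x/2)-2/x\le x/6$. Also $x^2-a^2\le t(5-t)$. It thus suffices that

$$e^{t(5-t)/12}+e^{-t}\le2,\qquad0\le t\le5/2 .$$

For $t\ge5/4$, the left side is at most $e^{25/48}+e^{-5/4}<1.98$. For $t\le5/4$, it is at most the convex function $e^{5t/12}+e^{-t}$, which is at most $2$ at both ends of $[0,5/4]$.

Suppose next that $a>3/2$, and take $\beta=2$. We have

$$\ell\le\frac{1-e^{-5/2}}{1-e^{-a}}<1.3,\qquad e^x-1\ge x^2\Big(\frac1x+\frac12+\frac x6\Big)>1.3x^2 .$$

This gives (6.13). Define $x_1\in[a,5/2]$ by $1-e^{-x_1}=\ell(1-e^{-a})$. Concavity of $1-e^{-x}$ gives $\ell a\le x_1$. For $x\ge a$, (6.12) reads

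$$x^2-\ell^2a^2-2(e^{x-x_1}-1)\ge0 .$$

The left side is a concave function of $e^x$ for $x\ge1$, so only the two endpoints need checking. The endpoint $x=a$ is covered by (6.13). At $x=5/2$, put $t=5/2-x_1\in[0,1]$. The left side is then at least $4t-2(e^t-1)\ge0$.

*Case* (iii). Take $m=ER(H)/EH$. We have $qy=\varphi\Pr(H\ge x)$, where $\varphi=qe^{-x}$ is nonincreasing by Section 6.1. Chebyshev's inequality gives the first part of (6.11).

Let $x_0$ be the crossing point for the law of $H$. Since $x+x_0\le2L\le1$, the function $e^{-x}(x+x_0)$ is nondecreasing on $[0,L]$. The first inequality in (6.10) then gives

$$e^{-x}(x^2-\tilde R^2)\ge2x_0e^{-x_0}(x-\tilde R).$$

Taking expectations at $x=H$ proves the second part of (6.11).

*Sharpness in* (iii). Let $L>1/2$ and $\tau=\log(1-s)$. Put $f(t)=e^t$ for $t\le\tau$ and $f(t)=(1-s)\exp\{-(1-s)(t-\tau)/s\}$ for $t>\tau$. This is a log-concave density, and $\varphi=1$ on $(0,L)$. With true weights, $\Gamma(\rho)$ is a fixed positive definite matrix times

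$$F(\rho)=\frac{E\{e^{-H}R(H)^2\}\,Ee^H}{\{ER(H)\}^2}.$$

Let $H=L$ with probability $\varepsilon$, and $H=L-\delta$ otherwise. As $\delta\to0$, we have $R(L)/R(L-\delta)=1+\beta\delta+o(\delta)$, where $\beta=1/L$ for logrank and $\beta=\varepsilon/(e^L-1)$ for Gehan. By Lagrange's identity,

$$F(\rho)-1=\varepsilon(1-\varepsilon)\frac{\{R(L-\delta)e^{\delta/2}-R(L)e^{-\delta/2}\}^2}{\{ER(H)\}^2}=\varepsilon(1-\varepsilon)(1-\beta)^2\delta^2+o(\delta^2).$$

Because $|1-1/L|<1$, choosing first $\varepsilon$ and then $\delta$ small gives $F(y)>F(1)$. ∎

6.5. *Proof of Theorem* 3.5. Keep the notation of Section 6.4. Let $R(x)=\int_0^xy\,du$ and $m=\int y^2\,dx/p$. Note that $p=\int y\,dx$, $m\le1$ and $\alpha(y)\ge m\alpha(1)$. For each nonzero vector $c$, there is a weighted average $\bar\kappa\ge\kappa_-$ of the values of $\kappa$ such that

$$\frac{c'V(y)c}{c'V(1)c}-1\le\frac{m^{-2}\int y^3\,dx-p-\bar\kappa\{\nu(x^2)-\nu(R^2)/m^2\}}{p+\bar\kappa\nu(x^2)}. \tag{6.14}$$

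Equality holds when $q=1$.

Change variable to $u=R(x)\in(0,p)$, and regard $x$ and $y$ as functions of $u$. Then $dx=du/y$, $x\ge u$ and $\int_0^py\,du=mp$. Moreover,

$$EX^2=2\int_0^px\,du=2\int_0^p\frac{p-u}{y}\,du,\qquad ER(X)^2=2\int_0^puy\,du=2mp^2-2\int_0^p(p-u)y\,du .$$

These formulas give the identity

$$G:=EX^2-\frac{ER(X)^2}{m^2}=\frac2{m^2}\int_0^p(p-u)\frac{(y-m)^2}{y}\,du\ge0 . \tag{6.15}$$

Let $\zeta=1$ for predictable weights and $\zeta=1-L$ for nonpredictable weights, so that $r=\zeta\kappa_-p$. We claim that

$$\nu(x^2)-\nu(R^2)/m^2\ge\zeta G,\qquad\nu(x^2)\ge\zeta p^2. \tag{6.16}$$

For predictable weights this is immediate. For nonpredictable weights, $\nu(g)=Eg(X)-\int_0^pg\,du$. Thus $\nu(x^2)=\int_0^p(2x-x^2)\,du\ge(1-L)p^2$.

Next put $D(u)=m^{-2}\int_0^u(y-m)^2/y\,d\tilde u$, so that $G=2\int_0^pD\,du$. Since $y$ is nonincreasing with average $m$,

$$x-\frac um=D(u)-\frac1{m^2}\int_0^u(y-m)\,d\tilde u\le D(u).$$

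Hence $x^2-u^2/m^2\le2x(x-u/m)\le2LD(u)$. The integral of the left side over $(0,p)$ is therefore at most $LG$, which proves (6.16).

Now put $v=1-u/p$, so that $y$ is a nondecreasing function of $v\in(0,1)$. We have $m^{-2}\int y^3\,dx-p=pm^{-2}\int_0^1(y-m)^2\,dv$. By (6.15) and (6.16), the denominator in (6.14) is at least $p(1+r)$, and the numerator is at most

$$\frac p{m^2}\int_0^1(y-m)^2\Big(1-\frac{2rv}y\Big)\,dv . \tag{6.17}$$

Because $r\ge1\ge y$, the part of this integral over $\{y>m\}$ is at most $\int_0^1(y-m)_+^2(1-2v)\,dv$. This is nonpositive by Chebyshev's inequality.

On $\{y\le m\}$, the integrand divided by $m^2$ is at most $\Phi(2rv/m)$, where

$$\Phi(\sigma)=\max_{0<z\le1}(1-z)^2(1-\sigma/z)\ge0 .$$

For $\sigma\ge1$ we have $\Phi(\sigma)=0$. For $0<\sigma<1$, the maximizer solves $\sigma=2z^2/(1+z)$, and the maximum is $(1-z)^3/(1+z)$. Therefore

$$\int_0^\infty\Phi(\sigma)\,d\sigma=\int_0^1\frac{2z(2+z)(1-z)^3}{(1+z)^3}\,dz=4\log2-\frac83 .$$

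It follows that (6.17) is at most $pm(2\log2-4/3)/r$. Since $m\le1$, this proves (3.1).

To see that the order is exact, take extreme value errors and one stratum. Put $b=1/(6r)$, and let $H$ equal $\delta(1-b)$ or $\delta(1+b)$ with equal probabilities. Let $\delta\to0$, choosing $\kappa$ to keep $r$ fixed. Then $y\to1/2$ for $v<b$, $y\to1$ for $v>b$, and $m\to1-b/2$. The terms that distinguish the two types of weights vanish in the limit. Thus (6.14), which is now an equality, tends to

$$\frac{(1-b)^2(b-2rb^2)+b^2\{1-b-r(1-b^2)\}}{4(1-b/2)^2\{1+r(1+b^2)\}}.$$

As $r\to\infty$, this is asymptotic to $1/(48r^2)$. ∎
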